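# AutoSGD: A Short Proof of Linear Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

AutoSGD tunes the learning rate of stochastic gradient descent (SGD) by running three rates side by side in each episode. It is known to converge linearly along a random subsequence of episodes. However, the existing proof must control both the cost and the duration of excursions to poorly chosen learning rates. We replace this analysis with one inequality: the objective plus a multiple of the learning rate, divided by a small power of the learning rate, contracts in expectation in every episode. This proves the convergence theorem under fewer assumptions and without passing to a subsequence. We also recover the explicit bounds stated for the original subsequence.

## 1 Introduction

Stochastic gradient descent [RM51] with a constant learning rate typically reduces the objective until it reaches a noise floor proportional to that rate. Further progress requires a smaller rate, but reducing it too soon makes descent slow. The AutoSGD algorithm of Surjanovic, Bouchard-Côté and Campbell [SBC25a] manages this trade-off by comparing three neighbouring rates over episodes of random length.

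The main theorem of [SBC25a, Section 4.2] concerns the iterates $x_t$ at the start of each episode. Under conditions on the objective $f$ and on the rule that ends episodes, it provides almost surely finite random times $t_n$ and finite constants $0\le\nu<1$ and $f_0,a,b\ge0$ such that
$$
\mathbb E[f(x_{t_n})]\le \nu^n f_0,\qquad \mathbb E[t_n]\le a+bn. \tag{1}
$$
The proof consists of five lemmas and an abstract Markov chain theorem. It sums the increase in $f$ over excursions to large learning rates, bounds return times with a drift function, and applies optional stopping along two nested random subsequences.

In this work we prove (1) with $t_n=n$. After the basic estimate for one episode, the proof is a single contraction inequality with two cases. It uses no excursions, return times or optional stopping. It also removes two hypotheses, including an anti-concentration condition that the authors suspected was unnecessary. A separate argument, which (1) does not need, recovers their explicit constants for their particular times $t_n$.

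**Related work.** We know of no proof of (1) other than the original; the follow-up paper [SBC25b] studies exact gradients. Our one-episode estimate, Lemma B.5, condenses two lemmas of [SBC25a] and rests on the standard SGD recursion under the Polyak–Łojasiewicz condition [KNS16]. We prove it in full and claim no novelty for it.

Potentials that add a step size term to the objective are standard for stochastic trust-region and line-search methods [CMS18, BCMS19, PS18]. Recently, [Jas26] obtained linear convergence of an adaptive sampling method by adding a variance tolerance in the same way. For AutoSGD such a sum is a supermartingale, but its guaranteed decrease vanishes with the learning rate.

A second line of work applies drift analysis to evolutionary algorithms. In [AAG18], a logarithmic potential includes a lightly weighted penalty for badly scaled step sizes. Our division by a small power of the learning rate is a multiplicative form of that idea. It keeps the potential affine in $f$, so first moments suffice. Appendix C also uses the familiar conversion of multiplicative drift to additive drift by a concave rescaling [DJW12, Len17].

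## 2 Setup

We consider a differentiable objective $f:\mathbb R^d\to[0,\infty)$ with $\min f=0$, and exclude the trivial case $f\equiv0$. The algorithm has access to stochastic gradients $g(x,\psi)$ satisfying
$$
\mathbb E[g(x,\psi)]=\nabla f(x),\qquad \psi\sim\phi,
$$
where $\phi$ is a noise distribution. We fix an initial point $x_0$, an initial learning rate $\gamma_0>0$, and factors $0<c<1<C$.

## 3 Automatic learning rate selection

Episode $t$ of AutoSGD starts from $(x_t,\gamma_t)$ and runs one SGD stream for each $z\in\{c,1,C\}$, using i.i.d. noise $\psi_{t,k}\sim\phi$:
$$
y^z_{t,0}=x_t,\qquad y^z_{t,k+1}=y^z_{t,k}-z\gamma_t\,g(y^z_{t,k},\psi_{t,k}).
$$
We regard the streams as defined for all $k$. A *decision process* ends the episode after a finite random number $\tau_t\ge1$ of steps and makes exactly one of four moves.

- On the event $A_{t,z}$ it accepts stream $z$, so that $(x_{t+1},\gamma_{t+1})=(y^z_{t,\tau_t},z\gamma_t)$. For $z=c,1,C$ these are the events $D_t,S_t,I_t$ of [SBC25a].
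- On the event $R_t$ it restarts, so that $(x_{t+1},\gamma_{t+1})=(x_t,c\gamma_t)$.

Each episode uses fresh randomness, and $(x_t,\gamma_t)$ is a Markov chain. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on its history up to the start of episode $t$.

## 4 Theory

This section presents the main result and the idea of its proof. Appendix B contains the precise assumptions, the constants and the complete argument.

### 4.1 Convergence at every episode

Informally, the conditions ask that the decision process favour low objective values, usually restart when the learning rate is too large, usually increase a rate that is too small, and run long enough to make progress. All of them are implied by the hypotheses of the theorem in [SBC25a].

**Theorem 4.1.** *Suppose Assumptions B.1–B.4 and condition (4) hold. Then there are constants $\rho\in(0,1)$ and $f_0<\infty$ such that*
$$
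\forall t\in\mathbb N_0,\qquad \mathbb E[f(x_t)]\le\rho^tf_0 .
$$
*In particular, (1) holds with $t_n=n$, $\nu=\rho$, $a=0$ and $b=1$.*

The proof tracks the quantity
$$
\frac{f(x_t)+\text{const}\cdot\gamma_t}{\gamma_t^{\,p}}
$$
for a small $p>0$. When the learning rate is too small and is allowed to grow, the ratio contracts because the denominator usually grows. In every other situation the numerator contracts by a fixed factor, and for small $p$ the denominator cannot undo this. Since $\gamma_t$ is bounded above, the ratio controls $f(x_t)$.

### 4.2 Convergence at good episodes

The appendix of [SBC25a] also states (1) with explicit constants, taking $t_n$ to be the $n$th *good* episode, at which the noise floor is comparable to the objective. Theorem C.5 proves this version with the same rate, the same bound on $\mathbb E[t_n]$, and a prefactor that is no larger. Only the bound on $\mathbb E[t_n]$ needs the two hypotheses omitted from Theorem 4.1.

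## 5 Discussion

We showed that linear convergence of AutoSGD follows from the contraction of one potential, and that it holds at every episode. As in [SBC25a], the result applies to a general decision process and counts episodes. Verifying the assumptions for a concrete test, and bounding the total number of gradient evaluations, are natural next steps.

## A Common definitions

**Definition A.1 (Polyak–Łojasiewicz function).** For $\mu>0$, a differentiable $f$ with $\min f=0$ is $\mu$-PŁ if $\|\nabla f(x)\|^2\ge2\mu f(x)$ for all $x$.

We write $x_+=\max\{x,0\}$, $\mathbb E[X;A]=\mathbb E[X\mathbf 1_A]$, and $\bar R_t$ for the complement of $R_t$. Statements conditional on a move refer only to moves of positive probability, and $0/0$ is read as $0$. When the episode is fixed, we drop the index $t$ and use a prime for quantities at time $t+1$.

## B Convergence at every episode

### B.1 Stochastic convergence theory

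The argument has two steps.

**Step 1:** Lemma B.5 bounds the expected objective after one episode.

**Step 2:** Theorem B.6 uses this bound to show that the potential of Section 4.1 contracts.

We first restate the assumptions that we need from [SBC25a]. The first controls the second-order term of an SGD step.

**Assumption B.1.** The function $f$ is twice continuously differentiable and $\mu$-PŁ. There are $\alpha,\beta\ge0$ such that, for all $x$ and $0\le s\le1/\alpha$, with $g=g(x,\psi)$,
$$
\left|\mathbb E\left[g^T\int_0^1 2(1-y)\nabla^2f(x-ysg)\,dy\;g\right]\right|\le\alpha\|\nabla f(x)\|^2+\beta .
$$

Define
$$
F_t=f(x_t),\qquad G_t=\frac{C\beta}{2\mu}\gamma_t,\qquad Z_t=\frac{\gamma_{t+1}}{\gamma_t},\qquad
q_{t,z}=\mathbb E_t\big[(1-z\mu\gamma_t)^{\tau_t}\mid A_{t,z}\big].
$$
Here $G_t$ is the noise floor of the stream with the largest learning rate. We call episode $t$ *capped* if $\gamma_t>(C\alpha)^{-1}$.

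The next assumption says that acceptance does not bias a stream towards large objective values.

**Assumption B.2.** For all $z\in\{c,1,C\}$ and $k\in\mathbb N$,
$$
\mathbb E_t[f(y^z_{t,k});A_{t,z},\tau_t=k]\le\mathbb P_t(A_{t,z},\tau_t=k)\,\mathbb E_t[f(y^z_{t,k})].
$$

The third assumption bounds the probability of a wrong move. It also ensures that $\gamma_t\le1/\alpha$ for all $t$.

**Assumption B.3.** We have $\gamma_0\le1/\alpha$, and there are $\delta,\ell\in(0,1)$ such that:

1. $\mathbb P_t(R_t)\ge1-\delta$ if $G_t>F_t$, and $\mathbb P_t(R_t)\le\delta$ if $G_t\le F_t$;
2. $\mathbb P_t(A_{t,C})=0$ if the episode is capped;
3. $\mathbb P_t(A_{t,C})\ge1-\delta$ if the episode is not capped and $G_t<\ell F_t$.

The fourth guarantees progress above the noise floor.

**Assumption B.4.** There are $\epsilon,u\in(0,1)$, with $u\le c\mu/(C\alpha)$, such that whenever $G_t\le F_t$,
$$
\frac{G_t}{C}\sum_z z\,\mathbb P_t(A_{t,z})\le(1-\delta)\epsilon F_t ,
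$$
and, if in addition the episode is not capped, $q_{t,z}\le1-uG_t/F_t$ for each $z$.

We use the constants
$$
\eta=u(1-\delta)(1-\epsilon),\qquad v=(1-\delta)c+\delta C,\qquad \chi=\frac{1-\delta}{C}+\frac\delta c .
$$

**Lemma B.5.** *Suppose Assumptions B.1–B.4 hold. Then $\mu\le\alpha$, and for each of the four moves $A$,*
$$
\mathbb E_t[F_{t+1}\mid A]\le\max\{F_t,G_t\}. \tag{2}
$$
*Moreover,*
$$
\mathbb E_t[F_{t+1}]\le
\begin{cases}
F_t+\delta G_t,& G_t>F_t,\\
F_t-\eta G_t,& G_t\le F_t,\\
F_t-\eta F_t,& G_t\le F_t\text{ and the episode is capped}.
\end{cases} \tag{3}
$$

Of the numerical constraints in [SBC25a], we need only their consequences
$$
\chi<1,\qquad \omega:=\frac{\eta(1-v)}{C}-\delta>0. \tag{4}
$$
The following result is Theorem 4.1 with its constants specified.

**Theorem B.6.** *Suppose Assumptions B.1–B.4 and (4) hold. Let $p=c\ell\omega/2$ and $\rho=1-p(1-\chi)$. Then for all $t\in\mathbb N_0$,*
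$$
\mathbb E[f(x_t)]\le\rho^t\,\frac{F_0+\eta G_0/C}{(\alpha\gamma_0)^{p}} .
$$

These bounds are summable, so $f(x_t)\to0$ almost surely as well.

### B.2 Stochastic convergence proofs

**Proof of Lemma B.5.** For $0\le s\le1/\alpha$, Taylor's formula and Assumption B.1 give
$$
\mathbb E[f(x-sg(x,\psi))]\le f(x)-\frac s2\|\nabla f(x)\|^2+\frac{s^2\beta}{2}\le(1-\mu s)f(x)+\frac{s^2\beta}{2}. \tag{5}
$$

To iterate this bound we need $\mu s\le1$, which follows from a standard perturbation argument (cf. [Eke74]). If $\mu s>1$, then (5) and $f\ge0$ force $f\le M$ for some $M<\infty$. Fix $x$ and $m>0$, and let $y$ maximize $f(y)-m\|y-x\|^2$. Then $f(x)\le f(y)$, $m\|y-x\|^2\le M$ and $\nabla f(y)=2m(y-x)$. Hence $2\mu f(x)\le\|\nabla f(y)\|^2\le4mM$. Letting $m\to0$ gives $f\equiv0$, which was excluded. Thus $\mu\le\alpha$.

By Assumption B.3, every stream that can be accepted has $z\gamma\le1/\alpha$. Iterating (5) with $s=z\gamma$ gives
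$$
\mathbb E_t[f(y^z_k)]\le zG/C+(1-z\mu\gamma)^k(F-zG/C).
$$
Applying Assumption B.2 and summing over $k$,
$$
\mathbb E_t[F'\mid A_z]\le q_zF+(1-q_z)zG/C,\qquad q_z\in[0,1]. \tag{6}
$$
A restart leaves $F$ unchanged, so (2) follows, as does
$$
\mathbb E_t[F']\le F-\sum_z\mathbb P_t(A_z)(1-q_z)(F-zG/C).
$$

If $G>F$, the probabilities in this sum total at most $\delta$, which gives the first line of (3). If $G\le F$, each factor $F-zG/C$ is nonnegative and the probabilities total at least $1-\delta$. Assumption B.4 therefore yields
$$
\mathbb E_t[F']\le F-\big(1-\max_z q_z\big)(1-\delta)(1-\epsilon)F. \tag{7}
$$
In an uncapped episode, $q_z\le1-uG/F$. In a capped episode, $\tau\ge1$ gives $q_z\le1-c\mu/(C\alpha)\le1-u$. Substituting into (7) proves the rest of (3). ∎

**Proof of Theorem B.6.** For $\kappa\ge0$, let $W_t=F_t+\kappa G_t$. We always have $G'\le CG$, and $\mathbb E_t[G']\le vG$ when $G>F$. Hence (3) gives
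$$
\mathbb E_t[W']\le
\begin{cases}
F+(\delta+\kappa v)G,& G>F,\\
F+(\kappa C-\eta)G,& G\le F.
\end{cases} \tag{8}
$$
Take $\kappa=\eta/C$, so that $0<\omega\le\kappa\le\eta<1$ and $p\le1/2\le\rho$. The two bounds in (8) become $W-\omega G$ and $F$, respectively. We claim that
$$
\mathbb E_t[W'Z^{-p}]\le\rho W. \tag{9}
$$
In both cases below we use Bernoulli's inequality $Z^{-p}\le1-p+p/Z$.

**Case 1: $G<\ell F$ and the episode is not capped.** Assumption B.3 gives $\mathbb E_t[1/Z]\le\chi$. The move determines $Z$, so (2) gives $\mathbb E_t[F'/Z]\le\chi F$. Since $G'/Z=G$ and $\mathbb E_t[W']\le F$,
$$
\mathbb E_t[W'Z^{-p}]\le(1-p)F+p(\chi F+\kappa G)=\rho F+p\kappa G\le\rho W .
$$

**Case 2: all other episodes.** If $G\ge\ell F$, then $\mathbb E_t[W']\le W-\omega G$ by (8), and $W\le2G/\ell$. If $G<\ell F$, the episode is capped and $G'\le G$. Then $\mathbb E_t[W']\le W-\eta F$ by (3), and $W\le2F$. Either way,
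$$
\mathbb E_t[W']\le(1-\lambda)W,\qquad \lambda:=\ell\omega/2=p/c .
$$
Since $Z\ge c$,
$$
\mathbb E_t[W'Z^{-p}]\le(1-p+\lambda)(1-\lambda)W=\big(1-p-\lambda(\lambda-p)\big)W\le\rho W .
$$

This proves (9), which says that $\mathbb E_t[W_{t+1}\gamma_{t+1}^{-p}]\le\rho W_t\gamma_t^{-p}$. Because $\alpha\gamma_t\le1$,
$$
\mathbb E[F_t]\le\mathbb E\big[W_t(\alpha\gamma_t)^{-p}\big]\le\rho^tW_0(\alpha\gamma_0)^{-p}. \qquad ∎
$$

## C Convergence at good episodes

### C.1 Explicit constants

The proof of (1) is now complete. This appendix recovers the constants that [SBC25a] states for its particular subsequence. Call episode $t$ *good* if $\ell F_t\le G_t\le F_t$. For $n\in\mathbb N$, let $t_n$ be the $n$th good index in $\mathbb N_0$.

The bound on $\mathbb E[t_n]$ is expressed through the constants of the two remaining hypotheses of [SBC25a].

**Assumption C.1.** There is $w\in(0,1)$ such that, in every capped episode with $G_t\le F_t$,
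$$
\mathbb E_t\big[(1-z\mu/(C\alpha))^{\tau_t}\mid A_{t,z}\big]\le wc,\qquad z\in\{c,1\}.
$$

The original statement leaves out the endpoint $\gamma_t=1/\alpha$, but its proof applies the assumption there, and we do the same.

**Assumption C.2.** There is $\sigma\ge0$ such that
$$
\int_0^1s^{-2}\,\mathbb P_t(F_{t+1}<sCG_t,\ \bar R_t)\,ds\le\sigma\frac{CG_t}{F_t}\mathbb P_t(\bar R_t).
$$

Write $\bar w=w+(1-wc)\ell/C$. The constants of [SBC25a] are
$$
\xi=\max\Big\{\max\{\bar w+\delta,\chi\}+\delta c\ell+\sigma C\ell,\ \ c+\frac{\delta\ell}{c}+\sigma\delta C\Big\},\qquad \zeta=\frac1c+\delta c+\sigma C,
$$
$$
\nu=1-\ell\Big(\eta-\frac{C\delta}{1-v}\Big),\qquad
V_0=\frac{\ell F_0}{G_0}\mathbf 1[G_0<\ell F_0]+\frac{G_0}{F_0}\mathbf 1[G_0>F_0],
$$
and its numerical constraints are equivalent to
$$
\ell\le c,\qquad \xi<1,\qquad \omega>0. \tag{10}
$$

Throughout this appendix we assume B.1–B.4, C.1, C.2 and (10). We now take $\kappa=\delta/(1-v)$ in $W_t=F_t+\kappa G_t$. Then $\kappa C<\eta$, so (8) shows that $W_t$ is a supermartingale. This is the basis of the bound on $f(x_{t_n})$.

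For the bound on $t_n$, suppose $F_0,G_0>0$. Assumption C.2 then gives $F_t>0$ almost surely for all $t$. We measure how far an episode is from being good by
$$
U_t=\frac{\ell}{r_t}\mathbf 1[r_t<\ell]+c(r_t-1)_+,\qquad r_t=\frac{G_t}{F_t}.
$$

**Lemma C.3.** *Let $\theta=(1-c)\ell/(CG_0)$. Then*
$$
\mathbb E_t[U']\le
\begin{cases}
1/c+c\sigma C,& \ell\le r\le1,\\
\xi-c,& 1<r\le1/c,\\
U-(1-\xi)\max\{1,U\}+\theta\,(W-\mathbb E_t[W']),&\text{otherwise}.
\end{cases}
$$

After a concave rescaling, these bounds give a fixed expected decrease in every episode that is not good.

**Lemma C.4.** *There is a nonnegative adapted process $H_t$ with $H_0\le\xi V_0+\zeta$ and*
$$
\mathbb E_t[H_{t+1}]\le H_t-(1-\xi)+(\xi+\zeta)\mathbf 1[t\text{ is good}].
$$

**Theorem C.5.** *Suppose Assumptions B.1–B.4, C.1, C.2 and (10) hold. Then for all $n\in\mathbb N$,*
$$
\mathbb E[f(x_{t_n})]\le\nu^{n-1}\Big(F_0+\frac{\delta G_0}{1-v}\Big),\qquad
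\mathbb E[t_n]\le\frac{\xi V_0+\zeta}{1-\xi}+(n-1)\frac{\xi+\zeta}{1-\xi}.
$$

In the degenerate case $V_0=\infty$ we may have $t_n=\infty$, and we read $f(x_\infty)$ as $\lim_t f(x_t)=0$. The statement in [SBC25a] has the larger prefactor $\max\{F_0,(1+\delta)G_0\}+C\delta G_0/(1-v)$.

We do not reuse the original derivation of the bound on $\mathbb E[t_n]$, because it has three gaps that affect the constants. It evaluates $\mathbb E[Y;Y>1]$ as $\int_1^\infty\mathbb P(Y>y)\,dy$, omitting $\mathbb P(Y>1)$. It charges $\delta$ instead of $\delta/c$ for a restart in a capped episode. It also omits the term $k=0$ when summing the tail probabilities of a return time. Theorem C.5 shows that the stated constants are nevertheless correct.

### C.2 Proofs

The inequalities $\omega>0$, $u\le c/C$ and $v\ge c$, together with the definition of $\xi$, give
$$
\delta\le\kappa\le c,\qquad \frac{C^2\delta}{c}\le(1-c)(1-\delta)(1-\epsilon),\qquad \xi\ge\max\{c,1/C\}. \tag{11}
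$$
By Tonelli's theorem and $G'\le CG$, Assumption C.2 gives
$$
\mathbb E_t[(r'-1)_+;\bar R]\le\mathbb E_t[(CG/F'-1)_+;\bar R]\le\sigma Cr\,\mathbb P_t(\bar R). \tag{12}
$$

**Proof of Lemma C.3.** Suppose first that $r>1$. A restart gives $r'=cr>\ell$, so $U'=c(cr-1)_+$. The other moves have total probability at most $\delta$ and satisfy $G'\ge cG$. By (2) and (12),
$$
\mathbb E_t[U']\le c(cr-1)_++\delta(\ell/c+c\sigma Cr)\le c(cr-1)_++(\xi-c)\max\{1,cr\}.
$$
The right side is $\xi-c$ if $cr\le1$. Otherwise it is $U-(1-\xi)cr$, and $cr\ge\max\{1,U\}$.

Now suppose $r\le1$. A restart gives $r'\le1$, so (12) yields
$$
\mathbb E_t[U']\le(\ell/G)\,\mathbb E_t[F'/Z]+c\sigma Cr. \tag{13}
$$
For $r\ge\ell$, the claim follows because $\mathbb E_t[F'/Z]\le F/c$ by (2). For $r<\ell$ we have $U=\ell F/G>1$. If the episode is not capped, then $\mathbb E_t[F'/Z]\le\chi F$ as before, and (13) is at most $(\chi+\sigma C\ell)U\le\xi U$.

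It remains to treat a capped episode with $r<\ell$. Assumption C.1 gives $q_z\le wc$, so (6) gives $\mathbb E_t[F'\mid A_z]\le z\bar wF$. Thus $\mathbb E_t[F'/Z]\le(\bar w+\delta/c)F$, and (13) is at most $\xi U+\delta(1-c)U/c$. The decrease in $W$ covers the last term. Indeed, $G'\le G$ and $G_0\le CG$ in a capped episode, so (7) and (11) give
$$
\theta\,(W-\mathbb E_t[W'])\ge\theta\,\frac{C^2\delta}{c}F=\frac{\delta(1-c)}{c}\cdot\frac{C\ell F}{G_0}\ge\frac{\delta(1-c)}{c}U. \qquad ∎
$$

**Proof of Lemma C.4.** Let
$$
h(x)=(1-\xi)\sum_{k\ge0}\min\{1,\xi^kx\}.
$$
This function is increasing and concave. It equals $x$ for $x\le1$ and $1-\xi+h(\xi x)$ for $x\ge1$. Its right derivative is $\xi^k$ for the first $k\ge0$ with $\xi^kx<1$, and so is at most $\min\{1,1/x\}$. Hence $h$ is 1-Lipschitz and, by integration, $h(x)\le cx+\log(1/c)$. Define
$$
H_t=h(U_t)+J\,\mathbf 1[t\text{ is not good}]+\theta W_t,\qquad J=1-c+c\delta+(1-c)\sigma C .
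$$
We combine Lemma C.3 with Jensen's inequality $\mathbb E_t[h(U')]\le h(\mathbb E_t[U'])$.

**Case $r<\ell$ or $r>1/c$.** Here $U\ge1-\xi$ and $h\big(U-(1-\xi)\max\{1,U\}\big)=h(U)-(1-\xi)$. Therefore
$$
\mathbb E_t[h(U')]\le h(U)-(1-\xi)+\theta(W-\mathbb E_t[W']),
$$
which gives $\mathbb E_t[H']\le H-(1-\xi)$.

**Case $\ell\le r\le1$.** Here $H=\theta W$. Since $h(1/c)\le1-\xi+\xi/c$,
$$
\mathbb E_t[H']-H+1-\xi\le2(1-\xi)+\xi/c+1-c+c\delta+\sigma C\le\xi+\zeta .
$$
The last inequality is affine in $\xi\in[c,1]$. At $\xi=1$ it reads $1-c\le1$, and at $\xi=c$ it reads $4\le4c+1/c$.

**Case $1<r\le1/c$.** A restart leads to a good episode, so $\mathbb E_t[H']\le H+\xi-c-J\,\mathbb P_t(R)$. It suffices to show $J\,\mathbb P_t(R)\ge1-c$, which is clear if $\mathbb P_t(R)=1$.

Otherwise $\mathbb E_t[F'\mid\bar R]\le G$ by (2). Jensen's inequality in (12) then gives $\sigma Cr\ge C-1$, so $\sigma C\ge c(C-1)$. The number $\delta(1-c)/(1-\delta)$ is at most $c(C-1)$ because $\chi<1$, and at most $\delta$ because $\delta\le c$. It is therefore at most $c\delta+(1-c)\sigma C$. Hence $J\ge(1-c)/(1-\delta)$, and $\mathbb P_t(R)\ge1-\delta$ finishes the case.

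**Initial value.** We have $\theta W_0=(1-c)(\ell/r_0+\kappa\ell)/C$. If episode $0$ is good, then $H_0=\theta W_0\le(1-c)(1+c)\le\zeta$. Otherwise $V_0\ge\max\{1,U_0,\ell/r_0\}$, and (11) gives
$$
h(U_0)\le1-\xi+h(\xi V_0)\le1-c+c\xi V_0+\log(1/c),\qquad \theta W_0\le(1-c)\xi V_0+\tfrac14 .
$$
Adding $J$,
$$
H_0\le\xi V_0+\zeta+\tfrac94-(1/c+2c+\log c).
$$
The term in parentheses is smallest at $c=1/2$, where it equals $3-\log2>9/4$. ∎

**Proof of Theorem C.5.** Let $N_t$ be the number of good episodes strictly before $t$. By (8), $\mathbb E_t[W']\le W$ always, and in a good episode
$$
\mathbb E_t[W']\le F-(\eta-\kappa C)\ell F=\nu F\le\nu W .
$$
Thus $\nu^{-N_t}W_t$ is a nonnegative supermartingale. Stop it at $\min\{t_n,k\}$ and let $k\to\infty$. Since $N_{t_n}=n-1$ when $t_n<\infty$, Fatou's lemma gives $\mathbb E[W_{t_n};t_n<\infty]\le\nu^{n-1}W_0$. This proves the first bound.

For the second, suppose $F_0,G_0>0$. At most $n-1$ episodes before $t_n$ are good, so summing Lemma C.4 over $t<\min\{t_n,k\}$ gives
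$$
(1-\xi)\,\mathbb E[\min\{t_n,k\}]\le\xi V_0+\zeta+(n-1)(\xi+\zeta).
$$
Letting $k\to\infty$ proves the bound. If exactly one of $F_0,G_0$ vanishes, then $V_0=\infty$ and there is nothing to prove. If both vanish, then $W_t=0$ almost surely for all $t$, every episode is good, and $t_n=n-1$ satisfies the bound. ∎
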